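\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\last}{\mathit{last}}

\begin{document}
\title{A Telescoping Proof for Optimal Partitioning\\ of Data on an Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algorithm of Jackson \emph{et al.} maximizes an additive fitness over all partitions of $N$ ordered data cells in $O(N^2)$ steps. This note proves it correct by adding up one inequality over the blocks of a partition. The same sum bounds the fitness of every competitor and evaluates the fitness of the output. The proof needs no principle of optimality, no optimal solutions of subproblems, and no separate optimality argument for backtracking. The method is the classical one of shortest-path potentials. It simplifies the proofs used in the changepoint literature, but it is not a new method of proof.
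\end{abstract}

\section{Introduction: The Problem}

Segmenting a signal means deciding where to cut it. Suppose that the data on an interval have been arranged in $N\ge1$ consecutive \emph{cells}. For $0\le i<n\le N$, the cells $i+1,\dots,n$ form a \emph{block}, written $(i,n]$, which has a given real \emph{fitness} $g(i,n)$. Nothing further is assumed about $g$. A \emph{partition} ${\bf P}$ is specified by integers
\[
0=t_0<t_1<\dots<t_M=N .
\]
Its blocks are $(t_{m-1},t_m]$ for $1\le m\le M$, and its fitness is
\begin{equation}
V({\bf P})=\sum_{m=1}^{M} g(t_{m-1},t_m).
\label{fitness}
\end{equation}
We seek an \emph{optimal} partition, one that maximizes $V$ over all choices of $M$ and of the cuts.

The main result of Jackson \emph{et al.} \cite[Theorem~2]{jackson} is that a dynamic programming algorithm solves this problem exactly with $O(N^2)$ operations, an evaluation of $g$ counting as one operation. We prove that result in full, for the same algorithm, using no other theorem.

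Dynamic programming for segmentation goes back to Bellman \cite{bellman}; see also Yao \cite{yao}. The proof in \cite{jackson} has three stages. An exchange argument shows that any part of an optimal partition is optimal, an induction shows that the algorithm solves the problem for every initial run of cells, and a further appeal to the first stage justifies backtracking. The exchange argument is also used in \cite{scargle} and, for a recent variant, in \cite{jacobs}. The shortest treatment we know in this literature is that of Killick, Fearnhead and Eckley \cite[Sec.~2.2]{killick}, followed in \cite[Sec.~3.1]{maidstone}. They define the optimal value for each initial run and derive its recursion by splitting the optimization according to the last changepoint. All of these arguments proceed through the optima of smaller problems.

The idea used here comes instead from network optimization. A numbering of the vertices of a graph whose differences bound the arc weights, called a \emph{feasible potential}, bounds the weight of every path by a telescoping sum. This is associated with Ford \cite{ford} and Gallai \cite{gallai} and is textbook material \cite[Sec.~2.2]{cook}. It is also well known that partitions are the paths from $0$ to $N$ in the graph with an arc $i\to n$ for each block. Neither idea is ours. The purpose of this note is to show how little remains to be proved when they are applied to the algorithm of \cite{jackson}.

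\section{Dynamic Programming: A Proof by One Sum}

The algorithm fills two arrays and then reads off a partition.
\begin{enumerate}
\item Set $\opt(0)=0$.
\item For $n=1,\dots,N$ in turn, set
\begin{equation}
\opt(n)=\max_{0\le i<n}\{\opt(i)+g(i,n)\},
\label{rec}
\end{equation}
and let $\last(n)$ be any $i$ attaining the maximum.
\item Start at $n=N$. While $n>0$, output the block $(\last(n),n]$ and replace $n$ by $\last(n)$.
\end{enumerate}
The array \emph{lastchange} of \cite{jackson} is $\last+1$. Since $0\le\last(n)<n$, step~3 reaches $0$ after at most $N$ moves, and the blocks it outputs form a partition. Despite its name, $\opt(n)$ denotes only the number computed in (\ref{rec}); we do not assume that it is the optimum of any partitioning problem.

\begin{theorem}
For every $g$, and however ties are broken, the algorithm outputs an optimal partition, of fitness $\opt(N)$, in $O(N^2)$ operations.
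\end{theorem}

\noindent{\bf Proof:}
By (\ref{rec}), every block $(i,n]$ satisfies
\begin{equation}
g(i,n)\le \opt(n)-\opt(i),
\label{block}
\end{equation}
with equality if $i=\last(n)$. Summing over the blocks of any partition ${\bf P}$ gives
\begin{equation}
V({\bf P})\le\sum_{m=1}^{M}\bigl[\opt(t_m)-\opt(t_{m-1})\bigr]=\opt(N).
\label{sum}
\end{equation}
Every block of the output has $i=\last(n)$, so the output attains equality in (\ref{sum}) and is optimal. Step~2 spends one evaluation of $g$, one addition and at most one comparison on each of the $N(N+1)/2$ blocks, and step~3 takes $O(N)$ operations.
\hfill$\blacksquare$

\section{Applications}

The other properties of the one-dimensional algorithm in \cite{jackson} follow from the same inequality. None of them is needed for Theorem~1.

\emph{Real-time use.} The first $n$ entries of the arrays involve only blocks within the first $n$ cells. Theorem~1, with $n$ in place of $N$, therefore shows that backtracking from $n$ gives an optimal partition of the data received so far.

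\emph{The principle of optimality.} Give cell $n$ the price $\opt(n)-\opt(n-1)$, and give a set of cells the sum of their prices. Then (\ref{block}) says that no block has fitness above its price. Call a block \emph{tight} if the two are equal. By (\ref{sum}) and Theorem~1, a partition is optimal exactly when all its blocks are tight. Now take any subset of the blocks of an optimal partition, adjacent or not, and let $S$ be the set of cells they cover. Their total fitness equals the price of $S$, while any division of $S$ into blocks has fitness at most that price. This is \cite[Theorem~1]{jackson}, obtained here as a consequence of the main theorem.

\emph{Minimum block size.} To forbid some blocks, for example those with fewer than $d$ cells, give them fitness $-\infty$. Suppose that some partition uses only permitted blocks. Along any such partition, (\ref{rec}) shows successively that $\opt(t_1),\dots,\opt(t_M)$ are finite, so (\ref{sum}) holds for it. Also, if $n>0$ and $\opt(n)$ is finite, then so are both terms of the maximizing sum in (\ref{rec}). Backtracking from $N$ thus meets only finite entries and permitted blocks, and again attains equality in (\ref{sum}).

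\section{Conclusion}

The optimality proof consists of the inequality (\ref{block}) and the sum (\ref{sum}). It dispenses with all three stages of the proof in \cite{jackson}. The derivation in \cite{killick,maidstone} is short too, but its conclusion is that the true optimal values obey the recursion. To reach the theorem, one must still identify the computed array with those values and show that the backtracked partition attains the last of them, by routine inductions left implicit there. The proof above needs neither the decomposition of the set of partitions nor these two steps. Its only iteration is the cancellation in a finite sum.

The optimality of subproblems is not being used covertly. Any array that starts at $0$ and satisfies (\ref{block}), with equality on the blocks of some partition, proves that partition optimal by the same sum. For example, let $N=2$, $g(0,1)=g(1,2)=0$ and $g(0,2)=2$. The array $(0,1,2)$ certifies the one-block partition, although its middle entry is not the optimal fitness of the first cell.

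The claim of simplicity has a limit. The proof improves on the proofs of this theorem that we know from the segmentation literature. But the textbook potential argument, specialized to the graph of blocks, yields the same two lines. If that specialization is counted as a known proof of the theorem, then this note matches it, without the graph terminology, and does not strictly improve on it.

\end{document}
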